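# Multi-label Multiple Kernel Learning in Low Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a convex combination of kernels together with an $r$-dimensional embedding of data with $k$ labels. It includes kernel learning for hypergraph spectral embedding and for kernel canonical correlation analysis. The problem is known to be convex when $r=k$. We determine its approximability for every $r$, up to a polylogarithmic factor. We give a polynomial-time algorithm whose approximation ratio is arbitrarily close to $\min\{\sqrt k,\,k/r\}$, with no assumptions on the kernels, the labels, or the regularization parameter. We then show that exact optimization is NP-hard for every $r<k$, and that improving the ratio by a factor of $\log^7 k$ would refute the randomized exponential time hypothesis. Thus, truncating the convex solution is nearly optimal among efficient methods when $r\ge\sqrt k$, while for smaller $r$ the best ratio is about $\sqrt k$. The same $\sqrt k$ threshold holds for $\ell_1$-penalized sparse canonical correlation analysis.

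## 1 Introduction

Supervised spectral methods embed data into a low-dimensional space in which points with common labels are close. The quality of the embedding depends on the kernel, and multiple kernel learning (MKL) [1] chooses the kernel as a combination of given candidates. Ji, Sun, Jin, and Ye [2] developed this approach for multi-label data. They encoded the $k$ labels in a hypergraph and computed the optimal kernel by convex optimization. Related convex formulations exist for discriminant analysis [3, 4] and for general ratio-trace problems [5]. The convexity in [2] depends on keeping one embedding dimension for each label. When labels are numerous, one wants a dimension $r$ much smaller than $k$, and the problem is no longer convex. One can then alternate between the kernel and the embedding [6], without a global guarantee. One can also keep the $r$ leading directions of the convex solution, which may lose a factor of about $k/r$. We know of no better guarantee in the literature.

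In this paper, we show that the best ratio attainable in polynomial time is

$$\rho(k,r)=\min\{\sqrt k,\;k/r\},$$

up to a polylogarithmic factor and under a standard complexity assumption. Our algorithm solves the convex problem of [2] once. It extracts directions in label space from the dual solution, and solves a single-label problem for each direction. For $r=1$, the task is to maximize a squared seminorm over the unit sphere of $\mathbb R^k$. For a general norm given by an oracle, the best ratio for this task is of order $k/\log k$ [7], so the improvement to $\sqrt k$ relies on the structure of kernel learning. Solving one convex program per candidate direction is an idea used to find sparse vectors in subspaces [8, 9]. Balancing two complementary candidates also appears in work on sparse principal component analysis [10].

The matching lower bound assumes the randomized form of the exponential time hypothesis [11]. Our reduction starts from the three polynomial tests of the Ligero proof system [12]. Algebraic protocols were used for hardness of approximation in [13], and large alphabets were used in [14] to obtain a gap nearly linear in the number of variables. We convert the tests into kernels in a way that withstands arbitrary mixtures and cancellations. We then compress the alphabet into $k$ labels with a restricted isometry [15], which gives the sharp dependence on $k$ and $r$.

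We apply both results to sparse canonical correlation analysis with an $\ell_1$ penalty, and obtain the threshold $\sqrt k$. Earlier worst-case bounds for quadratic programming [16] and for sparse vectors in subspaces [17] concern different objectives and give subpolynomial factors. The lower bounds for sparse canonical correlation analysis in [18] concern sample size under an average-case assumption.

## 2 Multi-label Kernel Learning with a Low-dimensional Embedding

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and logarithms are to base 2.

### 2.1 The Embedding Problem

Let $K_1,\dots,K_p$ be positive semidefinite $n\times n$ kernel matrices, and let $\lambda>0$. For $\theta$ in the probability simplex $\Delta$, write $K_\theta=\sum_j\theta_jK_j$. The labels enter through a matrix $C=HH^T$ with $H\in\mathbb R^{n\times k}$. In hypergraph spectral learning, $I-C$ is the normalized Laplacian. In kernel canonical correlation analysis (KCCA), $C=Y^T(YY^T)^{-1}Y$, where $Y\in\{0,1\}^{k\times n}$ is the label matrix. For $1\le r\le k$, the $r$-dimensional embedding solves

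$$\max_{B\in\mathbb R^{n\times r}}\ \operatorname{tr}(B^TK_\theta CK_\theta B)\quad\text{subject to}\quad B^T(K_\theta^2+\lambda K_\theta)B\preceq I. \tag{1}$$

The formulation in [2] has $r=k$ and an equality constraint. The two constraints give the same value whenever equality is feasible.

Substituting $(K_\theta^2+\lambda K_\theta)^{1/2}B$ as the variable and applying Ky Fan's maximum principle shows that the value of Eq. (1) is the sum of the $r$ largest eigenvalues of

$$M(\theta)=H^TK_\theta(K_\theta+\lambda I)^{-1}H\succeq0. \tag{2}$$

We denote this sum by $\Phi_r(\theta)$. The kernel learning problem is

$$\mathrm{OPT}_r=\max_{\theta\in\Delta}\Phi_r(\theta)=\max_{\theta\in\Delta}\ \max_{U^TU=I_r}\operatorname{tr}\big(U^TM(\theta)U\big). \tag{3}$$

The input consists of $K_1,\dots,K_p,H,\lambda$, with rational entries, and $r$. An algorithm has *ratio* $\rho$ if it returns $\theta\in\Delta$ with $\Phi_r(\theta)\ge\mathrm{OPT}_r/\rho$. The kernels in [2] are normalized to unit trace. Our algorithm does not need this normalization, and our two hardness theorems hold with it.

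### 2.2 Two Variational Formulations

The algorithm and the lower bound use two dual descriptions of $M(\theta)$. For $Z\in\mathbb R^{n\times k}$, define the positive semidefinite $k\times k$ matrices

$$Q_j(Z)=(H-Z)^T(H-Z)+\tfrac1\lambda Z^TK_jZ,\qquad j=1,\dots,p. \tag{4}$$

**Lemma 2.1.** *For all $\theta\in\Delta$ and all $Z$, we have $M(\theta)\preceq\sum_j\theta_jQ_j(Z)$, with equality at $Z_\theta=\lambda(K_\theta+\lambda I)^{-1}H$. Consequently,*

$$\mathrm{OPT}_k=\max_{\theta\in\Delta}\operatorname{tr}M(\theta)=\min_Z\max_j\operatorname{tr}Q_j(Z). \tag{5}$$

*Proof.* Completing the square gives

$$\sum_j\theta_jQ_j(Z)-M(\theta)=(Z-Z_\theta)^T(I+K_\theta/\lambda)(Z-Z_\theta)\succeq0.$$

The function $\sum_j\theta_j\operatorname{tr}Q_j(Z)$ is linear in $\theta$ and convex in $Z$, so Eq. (5) follows from the minimax theorem. □

Up to a rescaling of $Z$ and an additive constant, Eq. (5) is the min-max problem of [2]. The second description is the usual ridge regression form of MKL.

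**Lemma 2.2.** *Let $K_j=F_jF_j^T$. For every $\theta\in\Delta$ and every matrix $U$ with $k$ rows,*

$$\operatorname{tr}\big(U^TM(\theta)U\big)=\max_{W_1,\dots,W_p}\Big\{2\Big\langle HU,\sum_jF_jW_j\Big\rangle-\Big\|\sum_jF_jW_j\Big\|^2-\lambda\sum_j\frac{\|W_j\|^2}{\theta_j}\Big\}, \tag{6}$$

*where $W_j=0$ is required when $\theta_j=0$, and $0/0=0$.*

*Proof.* Let $F=[\sqrt{\theta_1}F_1,\dots,\sqrt{\theta_p}F_p]$, and let $V$ stack the matrices $W_j/\sqrt{\theta_j}$. The objective becomes $2\langle HU,FV\rangle-\|FV\|^2-\lambda\|V\|^2$. Its maximum is $\operatorname{tr}(U^TH^TF(F^TF+\lambda I)^{-1}F^THU)$, and $F(F^TF+\lambda I)^{-1}F^T=K_\theta(K_\theta+\lambda I)^{-1}$. □

## 3 The Approximation Algorithm

The solution of Eq. (5) can be a poor kernel when $r<k$. For example, let $n=k$, $H=I$, $\lambda=1$, $K_1=I/k$, and $K_2=\operatorname{diag}(I_r,0)/r$. Since $x/(1+x)$ is strictly concave, Eq. (5) puts all of the weight on $K_1$. This gives $\Phi_r=r/(k+1)$, whereas $K_2$ gives $r/(r+1)$.

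Eq. (5) uses only the traces of the matrices $Q_j(Z)$. The matrices themselves indicate which label directions another kernel combination could fit well. The algorithm in Table 1 tries these directions.

Table 1: The algorithm for learning a kernel for an $r$-dimensional embedding, with accuracy $\epsilon\in(0,1)$.

- Solve Eq. (5) to obtain $\theta^0\in\Delta$ and $Z$ with $\max_j\operatorname{tr}Q_j(Z)\le(1+\epsilon)\operatorname{tr}M(\theta^0)$
- **for** $j=1,\dots,p$ **do**
    - Write $Q_j(Z)=\sum_i\gamma_{ji}v_{ji}v_{ji}^T$ with at most $k$ terms and $\gamma_{ji}>0$, using an $LDL^T$ factorization
    - For each $i$, find $\theta^{ji}\in\Delta$ that maximizes $v_{ji}^TM(\theta)v_{ji}$ within a factor of $1+\epsilon$
- **end for**
- Return the candidate among $\theta^0$ and the $\theta^{ji}$ with the largest value of $\Phi_r$

Let $\mathrm{ALG}$ be the value of $\Phi_r$ at the returned candidate. The following lemma shows that the finitely many directions in Table 1 control every kernel combination.

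**Lemma 3.1.** *For every $\theta\in\Delta$, we have $\|M(\theta)\|^2\le(1+\epsilon)^2\,\mathrm{ALG}\cdot\operatorname{tr}M(\theta^0)$.*

*Proof.* The largest eigenvalue of $M(\theta^{ji})$ is at most $\Phi_r(\theta^{ji})\le\mathrm{ALG}$. Hence $v_{ji}^TM(\theta)v_{ji}\le(1+\epsilon)\mathrm{ALG}\,\|v_{ji}\|^2$. Multiplying by $\gamma_{ji}$ and summing over $i$ gives

$$\langle M(\theta),Q_j(Z)\rangle\le(1+\epsilon)\mathrm{ALG}\cdot\operatorname{tr}Q_j(Z)\le(1+\epsilon)^2\mathrm{ALG}\cdot\operatorname{tr}M(\theta^0).$$

Since $M(\theta)\succeq0$, Lemma 2.1 implies $\langle M(\theta),M(\theta)\rangle\le\sum_j\theta_j\langle M(\theta),Q_j(Z)\rangle$. The claim follows. □

**Theorem 3.2.** *The algorithm in Table 1 has ratio $(1+\epsilon)\rho(k,r)$. It can be implemented in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* We have $\mathrm{ALG}\ge\Phi_r(\theta^0)\ge(r/k)\operatorname{tr}M(\theta^0)$. By Eq. (5),

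$$\mathrm{OPT}_r\le\mathrm{OPT}_k\le(1+\epsilon)\operatorname{tr}M(\theta^0)\le(1+\epsilon)\frac kr\,\mathrm{ALG}.$$

The Cauchy–Schwarz inequality gives $\Phi_r(\theta)^2\le r\|M(\theta)\|^2$. By Lemma 3.1,

$$\mathrm{OPT}_r^2\le(1+\epsilon)^2\,r\,\mathrm{ALG}\cdot\operatorname{tr}M(\theta^0)\le(1+\epsilon)^2k\,\mathrm{ALG}^2. \tag{7}$$

These two bounds prove the ratio.

Each of the at most $pk+1$ subproblems has the form of Eq. (5), with label matrix $H$ or $Hv_{ji}$. Both sides of Eq. (5) are convex optimization problems on bounded sets, since $\|Z_\theta\|\le\|H\|$. They can be solved to a prescribed additive accuracy in polynomial time [19]. By concavity and nonnegativity, the optimum lies between the value at the uniform weights and $p$ times that value. The value at the uniform weights is a rational number of polynomial length, so relative accuracy reduces to additive accuracy. The error in comparing the candidates is absorbed by running the algorithm with $\epsilon/3$. □

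The first inequality in Eq. (7) also gives a computable upper bound on $\mathrm{OPT}_r$ for the instance at hand.

## 4 Hardness of the Exact Problem

We next show that exact optimization becomes hard as soon as one dimension is discarded. The proof uses the Motzkin–Straus theorem [20] to bound an eigenvalue, as in [21]. That theorem states that a graph with edge set $E$ and clique number $\omega$ satisfies $\sum_{\{i,j\}\in E}x_ix_j\le\frac12(1-1/\omega)$ for every probability vector $x$.

**Theorem 4.1.** *Let $r=r(k)$ be computable in time polynomial in $k$, with $1\le r<k$ for $k\ge 2$. It is NP-hard to compute $\mathrm{OPT}_r$ within additive error $k^{-17}$.*

*Proof.* Consider a graph with $m\ge4$ vertices and a nonempty edge set $E$, and a target clique size $3\le w\le m$. Let $A_e$ be the adjacency matrix of the single edge $e$. For a probability vector $\theta$ on $E$, define

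$$A_\theta=\sum_e\theta_eA_e,\qquad c=\frac{w-1}2,\qquad g(\theta)=\lambda_{\max}(A_\theta)-c\|\theta\|^2.$$

If there is a $w$-clique, uniform weights on its edges give $g=2/w-1/w=1/w$. Otherwise, every unit vector $v$ satisfies

$$v^TA_\theta v\le2\|\theta\|\Big(\sum_{\{i,j\}\in E}v_i^2v_j^2\Big)^{1/2}\le\|\theta\|\sqrt{\frac{2(w-2)}{w-1}}.$$

Maximizing over $\|\theta\|$ then gives $g(\theta)\le\frac{w-2}{(w-1)^2}=\frac1w-\frac1{w(w-1)^2}$.

Let $k=2m$. If $r\le m$, set $r_0=1$ and use the sign $+$ below. Otherwise, set $r_0=m-1$ and use the sign $-$. Let $\kappa=r_0/c\le m$ and $\lambda=m^6$.

We first build an instance with $m$ labels. Each $K_e$ is block diagonal, with $m\times m$ blocks indexed by $\{0\}\cup E$. Block $0$ is $\kappa(I\pm A_e)/\lambda$, block $e$ is $I$, and the other blocks vanish. Let $H$ stack $|E|+1$ copies of $I_m$. Expanding $x/(x+\lambda)$ in each block gives

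$$\lambda^2M(\theta)=(\lambda+\kappa-\|\theta\|^2)I\pm\kappa A_\theta+\mathcal E,$$

where $\mathcal E$ has operator norm at most $1/\lambda+4\kappa^2/\lambda^2\le2/\lambda$. Since $\operatorname{tr}A_\theta=0$, the $r_0$ largest eigenvalues of $\pm A_\theta$ sum to $\lambda_{\max}(A_\theta)$ in both cases. Therefore

$$\big|\lambda^2\Phi_{r_0}(\theta)-r_0(\lambda+\kappa)-\kappa g(\theta)\big|\le2m/\lambda.$$

The bounds on $\mathrm{OPT}_{r_0}$ with and without a $w$-clique thus differ by at least $\lambda^{-2}(2m^{-4}-4m^{-5})\ge m^{-16}$.

Now add $m$ labels and $m$ data points by replacing $H$ with $\operatorname{diag}(H,I_m)$. Give every kernel the diagonal entry $\lambda$ on $r-r_0$ of the new points, and set all other new entries to zero. This adds $r-r_0$ eigenvalues equal to $1/2$, which exceed the old eigenvalues, and otherwise adds zeros. The new $\mathrm{OPT}_r$ is the old $\mathrm{OPT}_{r_0}$ plus $(r-r_0)/2$. Finally, all kernels have the same trace, and dividing the kernels and $\lambda$ by it leaves $M(\theta)$ unchanged. □

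## 5 Optimality of the Approximation Ratio

The randomized exponential time hypothesis (rETH) asserts that no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $2^{o(m)}$. In this section, we prove that the ratio in Theorem 3.2 is nearly optimal under this hypothesis.

**Theorem 5.1.** *Assume rETH. Let $r=r(k)$ be computable in time polynomial in $k$, with $1\le r\le k/\log^7k$ for all large $k$. No randomized polynomial-time algorithm distinguishes, for all large $k$, between the following cases:*

*(a) For some $\theta\in\Delta$, the matrix $M(\theta)$ has $r$ eigenvalues that are at least $0.9$.*

*(b) $\mathrm{OPT}_r\le\dfrac{r\log^7k}{2\rho(k,r)}$.*

*In particular, no such algorithm has ratio $\rho(k,r)/\log^7k$. This holds for KCCA with unit-trace kernels.*

For $r>k/\log^7k$, we already have $\rho(k,r)<\log^7k$. Hence Theorems 3.2 and 5.1 together cover every embedding dimension.

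### 5.1 An Algebraic Consistency Test

We reduce from systems of at most $m$ equations of the form $x_i+x_j+x_l=1$ in $m$ variables with values in $\{0,1\}$. By the sparsification lemma [11] and the linear-size reduction from 3-SAT to one-in-three satisfiability [22], rETH rules out deciding such systems in time $2^{o(m)}$.

After adding unused variables, we may assume that $m=\ell^6$ for a large integer $\ell$. Set

$$t=\ell^2,\qquad k=4^\ell,\qquad u=2t+1,\qquad\delta=k^{-u}. \tag{8}$$

Let $\mathbb F$ be the field of prime order $q$, where $k^2<q<2k^2$. For large $\ell$ we have $m\le k$, and hence $(m/q)^u\le\delta$. A 0/1 vector satisfies the system over $\mathbb F$ exactly when it does so over the integers.

Arrange the variables in an array $x_{ie}$ with $1\le i\le t^2$ and $1\le e\le t$. For equation $g$ and row $i$, let $A_{gi}$ be the polynomial of degree less than $t$ whose value at each $e$ is the coefficient of $x_{ie}$ in that equation. Define three linear spaces of polynomials over $\mathbb F$:

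$$\begin{aligned}
\mathcal P_1&=\{f:\deg f<t\},\\
\mathcal P_2&=\{f:\deg f<2t,\ f(1)=\dots=f(t)=0\},\\
\mathcal P_3&=\{f:\deg f<2t,\ f(1)+\dots+f(t)=0\}.
\end{aligned}$$

Let $s\le k$ be an integer, to be fixed below. An *atom* is a pair $\alpha=(a,y)$, with a *position* $a\in\{1,\dots,s\}\subset\mathbb F$ and a value $y\in\mathbb F^{t^2}$. To each atom we attach three vectors, each padded with zeros to length $m$:

$$\psi_1(\alpha)=(y_i)_i,\qquad\psi_2(\alpha)=(y_i^2-y_i)_i,\qquad\psi_3(\alpha)=\Big(\sum_iA_{gi}(a)y_i-t^{-1}\Big)_g. \tag{9}$$

These correspond to the low-degree, quadratic, and linear tests of [12].

A *seed* is a vector $\zeta\in\mathbb F^u$, so there are $R=q^u$ seeds. A seed hashes an atom to

$$\pi_\zeta(\alpha)=\Big(\sum_{g=1}^m\zeta_l^{\,g-1}\psi_h(\alpha)_g\Big)_{1\le h\le3,\ 1\le l\le u}\in\mathbb F^{3u}. \tag{10}$$

A *sketch* is a family $\sigma=(\sigma_{hl})$ of $3u$ polynomials with $\sigma_{hl}\in\mathcal P_h$. There are at most $q^{5tu}$ sketches. Under the seed $\zeta$, a sketch *matches* the atom $\alpha=(a,y)$ if $\sigma(a)=\pi_\zeta(\alpha)$. Two distinct atoms *collide* if they have the same position and the same hash.

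**Lemma 5.2.** *The following statements hold, with probabilities taken over a uniform seed.*

*(i) Two distinct atoms collide with probability at most $\delta$.*

*(ii) If the system is solvable, there are atoms $\alpha_1,\dots,\alpha_s$, with $\alpha_a$ at position $a$, such that under every seed $\zeta$ some sketch $\sigma_\zeta$ matches all of them.*

*(iii) If the system is unsolvable, then for any $2t$ atoms at distinct positions, the probability that some sketch matches all of them is at most $\delta$.*

*Proof.* (i) Distinct atoms at the same position have different vectors $\psi_1$. A collision requires every $\zeta_l$ to be a root of a fixed nonzero polynomial of degree less than $m$. This has probability at most $(m/q)^u\le\delta$.

(ii) Given a solution, choose $P_i\in\mathcal P_1$ with $P_i(e)=x_{ie}$ for $1\le e\le t$. Then

$$P_i^2-P_i\in\mathcal P_2\ \text{ for all } i,\qquad\sum_iA_{gi}P_i-t^{-1}\in\mathcal P_3\ \text{ for all equations } g. \tag{11}$$

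Let $\alpha_a=(a,(P_i(a))_i)$. As a function of $a$, each coordinate of $\psi_h(\alpha_a)$ is a polynomial in $\mathcal P_h$. The linear combinations in Eq. (10) are therefore also in $\mathcal P_h$, and they form the required sketch.

(iii) Let $L_h\subseteq\mathbb F^{2t}$ be the space of evaluations of $\mathcal P_h$ at the given positions. Let $z_{hg}\in\mathbb F^{2t}$ list the values of $\psi_h(\cdot)_g$ on the given atoms.

Suppose that $z_{hg}\in L_h$ for all $h$ and $g$. The case $h=1$ gives polynomials $P_i\in\mathcal P_1$ that interpolate the values of the atoms. Each polynomial in Eq. (11) has degree less than $2t$ and agrees at $2t$ points with a member of the indicated space. Hence Eq. (11) holds, and $x_{ie}=P_i(e)$ is a 0/1 solution. This is a contradiction.

Thus some $z_{hg_0}$ lies outside $L_h$. Choose a linear functional $\varphi$ that vanishes on $L_h$ but not on $z_{hg_0}$. If a sketch matches all of the atoms, then $\sum_g\zeta_l^{g-1}\varphi(z_{hg})=0$ for every $l$. As in (i), this has probability at most $\delta$. □

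### 5.2 Construction of the Kernels

We use the following result of [15, Theorem 5.2]. There is a constant $c_0>0$ such that, if $d\le c_0k/\log N$ and $G\in\mathbb R^{k\times N}$ has independent uniform $\pm1/\sqrt k$ entries, then with probability at least $1-2e^{-c_0k}$,

$$\tfrac12\|x\|^2\le\|Gx\|^2\le\tfrac32\|x\|^2\quad\text{for all $x$ with at most $d$ nonzero entries.} \tag{12}$$

Set

$$d=\Big\lfloor\frac{c_0k}{\log(kq^{t^2})}\Big\rfloor=\Theta(k/\ell^5),\qquad b=\lceil\sqrt d/r\rceil,\qquad s=rb,\qquad\lambda=b/80. \tag{13}$$

Since $r\le k/\log^7k$, we have $\sqrt d\le s\le r+\sqrt d\le d\le k$ for large $\ell$. Divide the $s$ positions into $r$ groups of size $b$, and let $c(a)$ be the group of position $a$. Draw $G$ with one column $g_\alpha$ for each of the $N=sq^{t^2}$ atoms. We assume from now on that Eq. (12) holds.

The data space has $k$ *label coordinates* and one *check coordinate* for each triple $(\zeta,a,z)$, where $\zeta$ is a seed, $a$ is a position, and $z\in\mathbb F^{3u}$. Let $H$ be the inclusion of the label coordinates, so that $H^TH=I_k$. Let $e_{\zeta,a,z}$ denote the unit vectors of the check coordinates. For each atom $\alpha=(a,y)$, seed $\zeta$, sketch $\sigma$, and group $c$, define

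$$f_\alpha=Hg_\alpha+k\sum_\zeta e_{\zeta,a,\pi_\zeta(\alpha)},\qquad f_{\zeta\sigma c}=-k\sum_{a:\,c(a)=c}e_{\zeta,a,\sigma(a)}.$$

There is one kernel for each atom and one for each pair of a seed and a sketch:

$$K_\alpha=\frac{s^2}{r}f_\alpha f_\alpha^T,\qquad K_{\zeta\sigma}=R^2\sum_{c=1}^rf_{\zeta\sigma c}f_{\zeta\sigma c}^T. \tag{14}$$

Only atoms can fit the labels. Using an atom creates a large error on the check coordinates, which matching sketches can cancel.

We apply Lemma 2.2 with $F_\alpha=(s/\sqrt r)f_\alpha$ and $F_{\zeta\sigma}=R[f_{\zeta\sigma1},\dots,f_{\zeta\sigma r}]$. Let $X$ be the matrix with rows $X_\alpha=(s/\sqrt r)W_\alpha$. Let $V_{\zeta\sigma}=RW_{\zeta\sigma}$, with rows $V_{\zeta\sigma c}$. Then Eq. (6) becomes

$$\operatorname{tr}\big(U^TM(\theta)U\big)=\max_{X,V}\ \big\{2\langle U,GX\rangle-\|GX\|^2-k^2\|D\|^2-\lambda\Omega\big\}, \tag{15}$$

where the matrix $D$ has rows

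$$D_{\zeta,a,z}=\sum_{y:\,\pi_\zeta(a,y)=z}X_{(a,y)}-\sum_{\sigma:\,\sigma(a)=z}V_{\zeta\sigma c(a)}, \tag{16}$$

and the penalty is

$$\Omega=\frac r{s^2}\sum_\alpha\frac{\|X_\alpha\|^2}{\theta_\alpha}+\frac1{R^2}\sum_{\zeta,\sigma}\frac{\|V_{\zeta\sigma}\|^2}{\theta_{\zeta\sigma}}. \tag{17}$$

### 5.3 Analysis of the Reduction

The next two lemmas treat solvable and unsolvable systems, respectively.

**Lemma 5.3.** *If the system is solvable, then some $M(\theta)$ has $r$ eigenvalues that are at least $0.9$.*

*Proof.* Take the atoms and sketches from Lemma 5.2(ii). Put weight $1/(2s)$ on each $K_{\alpha_a}$ and weight $1/(2R)$ on each $K_{\zeta\sigma_\zeta}$. Given $\xi\in\mathbb R^r$, choose single-column variables $X_{\alpha_a}=\xi_{c(a)}$ and $V_{\zeta\sigma_\zeta c}=\xi_c$, with all other entries zero.

The sketches match the atoms, so $D=0$. Since $s=rb$, each of the two terms in Eq. (17) equals $2\|\xi\|^2$. The vector $X$ has at most $s\le d$ nonzero entries, so $v=GX$ satisfies $\|v\|^2\ge b\|\xi\|^2/2$. Eq. (15) with $U=v$ now gives

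$$v^TM(\theta)v\ge\|v\|^2-4\lambda\|\xi\|^2\ge0.9\|v\|^2.$$

As $\xi$ varies, $v$ ranges over an $r$-dimensional subspace. The Courant–Fischer theorem completes the proof. □

**Lemma 5.4.** *If the system is unsolvable, then*

$$\mathrm{OPT}_r\le\frac4k+\frac{80r}{s}\Big(4t+\frac{2s}{\sqrt d}\Big)^2. \tag{18}$$

*Proof.* Fix $\theta\in\Delta$, a matrix $U$ with $U^TU=I_r$, and variables $X,V$ in Eq. (15). Define

$$\nu_1=\frac{\sqrt r}s\sum_\alpha\|X_\alpha\|,\qquad\nu_2=\frac1R\sum_{\zeta,\sigma}\|V_{\zeta\sigma}\|,\qquad\nu=\nu_1+\nu_2.$$

The weights sum to one, so the Cauchy–Schwarz inequality gives $\Omega\ge\nu^2$.

Sort the atoms by decreasing $\|X_\alpha\|$, and cut the list into consecutive blocks $T_1,T_2,\dots$ of size $d$. The last block may be shorter. We bound the contributions of the first block and of the remaining blocks separately.

*The first block.* Let $\mu=\sum_{\alpha\in T_1}\|X_\alpha\|$. Call a seed *good* if no two atoms of $T_1$ collide and no sketch matches $2t$ atoms of $T_1$ at distinct positions. The set $T_1$ is fixed before the seed is drawn. By Lemma 5.2(i) and (iii), the fraction of seeds that are not good is at most

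$$(d^2+d^{2t})\delta\le2/k\le1/2.$$

Two atoms at the same position that are matched by one sketch must collide. Under a good seed, every sketch therefore matches fewer than $2t$ atoms of $T_1$.

For any seed $\zeta$ and atom $\alpha=(a,y)$, Eq. (16) can be rearranged as

$$X_\alpha=D_{\zeta,a,\pi_\zeta(\alpha)}+\sum_{\sigma\text{ matches }\alpha}V_{\zeta\sigma c(a)}-\sum_{\alpha'\text{ collides with }\alpha}X_{\alpha'}.$$

Take norms and sum over $\alpha\in T_1$. If the seed is good, the $d$ rows of $D$ that appear are distinct, and we obtain

$$\mu\le\sqrt d\,\|D\|+2t\sum_\sigma\|V_{\zeta\sigma}\|+\sum_{\alpha\in T_1}\ \sum_{\alpha'\text{ collides with }\alpha}\|X_{\alpha'}\|. \tag{19}$$

The right side is nonnegative for every seed, so its average over all seeds is at least $\mu/2$. The second term has average $2t\nu_2$. By Lemma 5.2(i), the third term has average at most $d\delta\sum_\alpha\|X_\alpha\|\le d\delta s\nu_1\le\nu_1$. Hence

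$$\mu\le2\sqrt d\,\|D\|+4t\nu. \tag{20}$$

*The remaining blocks.* We use the block estimate from compressed sensing [23]. Let $X^{(i)}$ keep the rows of $X$ in $T_i$ and set the others to zero. By the ordering, $\|X^{(i+1)}\|\le d^{-1/2}\sum_{\alpha\in T_i}\|X_\alpha\|$. Applying Eq. (12) to each column gives

$$\sum_{i\ge2}\|GX^{(i)}\|\le\frac2{\sqrt d}\sum_\alpha\|X_\alpha\|\le\frac{2s\nu}{\sqrt{rd}}. \tag{21}$$

*Combining the bounds.* The columns of $G$ are unit vectors and $U$ has operator norm one, so $\langle U,GX^{(1)}\rangle\le\mu$. Also, $\|U\|=\sqrt r$. With $\beta=4t+2s/\sqrt d$, Eqs. (20) and (21) give

$$\langle U,GX\rangle\le2\sqrt d\,\|D\|+\beta\nu.$$

The objective in Eq. (15) is therefore at most

$$\big(4\sqrt d\,\|D\|-k^2\|D\|^2\big)+\big(2\beta\nu-\lambda\nu^2\big)\le\frac{4d}{k^2}+\frac{\beta^2}\lambda.$$

Since $d\le k$ and $\lambda=s/(80r)$, this proves Eq. (18). □

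*Proof of Theorem 5.1.* By Lemma 5.3, a solvable system gives case (a). For an unsolvable system, Lemma 5.4 and $\sqrt d\le s\le r+\sqrt d$ give

$$\frac{\mathrm{OPT}_r}r=O\Big(\frac{t^2}{\sqrt d}+\frac rd\Big)=O\Big(\frac{\ell^{6.5}}{\sqrt k}+\frac{\ell^5r}k\Big)=O\Big(\frac{\log^{6.5}k}{\rho(k,r)}\Big).$$

This is case (b) for large $k$.

We next normalize the kernels. Add one coordinate on which $H$ vanishes, and give each kernel a nonnegative diagonal entry there so that all traces become equal. Then divide the kernels and $\lambda$ by the common trace. Neither step changes $M(\theta)$.

To obtain a KCCA instance, add zero coordinates until $n=k\,4^h$ for the smallest possible integer $h\ge0$. Let $Y$ assign each label to its own set of $4^h$ points. Then $H'=2^{-h}Y^T$ satisfies $H'H'^T=Y^T(YY^T)^{-1}Y$. The block-diagonal matrix formed from $k$ normalized Walsh–Hadamard matrices of order $4^h$ is rational and orthogonal, and its columns include those of $H'$. Permuting its columns gives an orthogonal matrix $O$ with $OH=H'$. Replacing $H$ by $H'$ and each $K_j$ by $OK_jO^T$ again leaves $M(\theta)$ unchanged.

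The resulting instance has

$$p\le kq^{t^2}+q^{u+5tu}=2^{O(\ell^5)},\qquad n=O(kq^{4u})=2^{O(\ell^3)}.$$

Its entries are rational, and it can be constructed in time $2^{O(\ell^5)}=2^{O(m^{5/6})}$. Eq. (12) fails with probability $o(1)$. A polynomial-time algorithm distinguishing (a) from (b) would thus decide the system in randomized time $2^{o(m)}$, contradicting rETH.

Finally, an algorithm with ratio $\rho(k,r)/\log^7k$ returns weights with $\Phi_r\ge0.9\,r\log^7k/\rho(k,r)$ in case (a). This is $1.8$ times the bound in case (b), so evaluating $\Phi_r$ at the returned weights distinguishes the two cases. □

For $r=1$, the kernels in Eq. (14) have rank one. This yields the following consequence for feature selection.

**Corollary 5.5.** *Given $F\in\mathbb R^{n\times p}$, $H\in\mathbb R^{n\times k}$ with $H^TH=I$, and $\lambda>0$, consider the sparse canonical correlation problem*

$$\max_{w\ne0}\ \frac{\|H^TFw\|^2}{\|Fw\|^2+\lambda\|w\|_1^2}. \tag{22}$$

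*It has a polynomial-time algorithm with ratio $(1+\epsilon)\sqrt k$. Under rETH, it has none with ratio $\sqrt k/\log^7k$ for all large $k$.*

*Proof.* Let $K_j=F_jF_j^T$, where $F_j$ is column $j$ of $F$. We have $\min_{\theta\in\Delta}\sum_jw_j^2/\theta_j=\|w\|_1^2$. Hence Lemma 2.2 gives

$$\mathrm{OPT}_1=\max_w\big\{2\|H^TFw\|-\|Fw\|^2-\lambda\|w\|_1^2\big\}.$$

Optimizing the scale of $w$ shows that this equals Eq. (22). Given $\theta$ with $\Phi_1(\theta)>0$, take $U$ to be a leading unit eigenvector of $M(\theta)$. The maximizer $w$ in Eq. (6) then has value at least $\Phi_1(\theta)$ in Eq. (22). The upper bound follows from Theorem 3.2. The lower bound follows from Lemmas 5.3 and 5.4 with $r=1$, as in the proof of Theorem 5.1, omitting the trace normalization. □

## 6 Conclusions and Future Work

We have determined how well a kernel can be learned for a low-dimensional multi-label embedding. The problem is convex at $r=k$ and NP-hard for every smaller $r$. Under rETH, its best polynomial-time approximation ratio is $\min\{\sqrt k,k/r\}$ up to a factor of $O(\log^7k)$. For $r\ge\sqrt k$, this ratio is attained by truncating the solution of [2]. For smaller $r$, it is attained by reusing the dual solution of that problem.

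Our results concern the worst-case value of the training objective, and we have not evaluated the algorithm on data. In the instances of Section 5, the quantities $n$, $p$, and $1/\lambda$ are allowed to be quasi-polynomial in $k$. It remains open whether the same threshold holds when they are polynomial in $k$, and whether rETH can be replaced by $\mathrm P\ne\mathrm{NP}$.
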